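# Primal-Dual Minimization of Sampled AVaR and Positive-Part Risk: Logarithmic Complexity and a Sharp Penalty Scale for Nondegenerate Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the primal-dual risk minimization algorithm of Kouri and Surowiec on sample average approximations with $N$ independent samples. The risk functional is the average value-at-risk or the expected positive part. The decision is unconstrained in a Hilbert space, and the cost is smooth but may be nonconvex. We assume that the random input has a bounded, compactly supported density, that the cost does not concentrate at the kink of the risk functional, and that the unsampled problem satisfies a Morse-type condition on a bounded level set. With any prescribed probability less than one and for all large $N$, a tuning-free version of the algorithm then finds a KKT point to accuracy $\tau$ with $O(\log(N/\tau))$ function and gradient evaluations. This count includes all subproblem work, and the penalty parameter remains $O(N)$. This penalty scale is sharp. If the minimizer is unique and the Lagrangian has a direction of negative curvature there, then the least penalty parameter for which the augmented Lagrangian has a saddle point is of exact order $N$.

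**Keywords** Risk-Averse Optimization, Method of Multipliers, Sample Average Approximation, Nonconvex Optimization, Complexity

**Mathematics Subject Classification (2010)** 49M37, 65K10, 90C15, 90C26

## 1 Introduction.

Risk-averse models often lead to problems of the form
$$\min_x\; J(x):=\mathbb E[g(x)]+\Phi(G(x)),\tag{P}$$
where $g$ and $G$ are smooth random costs and $\Phi$ is a nonsmooth risk functional. In computations, the distribution is replaced by $N$ samples. When the costs involve a partial differential equation (PDE), each gradient requires $N$ state and adjoint solves, and the problem is frequently nonconvex.

Kouri and Surowiec [12] proposed a method of multipliers for (P) that needs remarkably few evaluations in their experiments. Their theory gives no rate, and their stationarity result lets the penalty parameter $r$ tend to infinity. The recent extension [1] proves strong dual convergence if the penalties remain bounded. Three questions remain. Does the penalty stay bounded? How large must it be? What is the total cost, including the subproblem solves?

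We answer these questions for the average value-at-risk (AVaR) and the expected positive part. We consider unconstrained problems that satisfy the smoothness, density and nondegeneracy assumptions of Section 2. The following statements hold for large $N$ with probability at least $1-\eta$. The constants depend on the problem and on $\eta$, but not on $N$ or the tolerance $\tau$.

- From any starting point in a level set, the algorithm with gradient descent as its subproblem solver stops after $O(\log(N/\tau))$ evaluations and keeps $r=O(N)$ (Theorem 1).
- Suppose the Lagrangian has negative curvature at a stationary point. At any nearby local minimizer of a subproblem with $1\le r\le cN$, the multiplier update has norm at least $c/\sqrt r$ (Theorem 2).
- If that point is the unique minimizer of (P), then the exact penalty parameter has order $N$ (Theorem 3).

The classical local theory of multiplier methods [2] and its extensions to composite problems [10,19] apply to one fixed sample. Their thresholds, rates and neighborhoods depend on that sample. The same is true of the local rate for convex spectral risk problems in [22]. For general nonconvex composite problems, smoothing reaches $\tau$-stationarity in $\widetilde O(\tau^{-3})$ first-order operations [7]. For strongly convex risk minimization, the methods of [9,13] either need polynomially many projections in $1/\tau$ or solve a nonsmooth subproblem at every step. For convex sample average approximations, [3] shows that constant-step subgradient methods reach a neighborhood of the minimizer.

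For smooth losses, nondegenerate stationary points persist under sampling [15]. For nonsmooth losses, subdifferentials converge graphically [6], but the landscape need not be preserved [21]. We therefore have to control the sampled problem at distance $1/N$ from its own stationary points, far below the statistical error $N^{-1/2}$. We do so by revealing the samples in successively thinner layers around the kink of $\Phi$. This device is related to the preprocessing of Portnoy and Koenker [16]. The last layer contains boundedly many samples, much as in the Poisson limits of [4,11].

Section 2 states the assumptions and Section 3 the algorithm. Section 4 describes the sampled problem. We prove the three theorems in Section 5, discuss applications in Section 6, and conclude in Section 7.

## 2 Problem Formulation and Assumptions.

Let $\mathcal X$ be a separable Hilbert space. We study (P) on a bounded, open, convex set $\mathcal U\subset\mathcal X$, which serves only to localize the analysis. The risk functional is
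$$\Phi(Y)=\inf_{t\in T}\{\gamma t+\mathbb E[(Y-t)_+]\},\tag{1}$$
where $\gamma\in(0,1)$ is rational and $T=\{0\}$ or $T=\mathbb R$. The first choice gives $\mathbb E[(Y)_+]$, and the second gives $\gamma\,\mathrm{AVaR}_{1-\gamma}(Y)$. We write $G(x)=G(x,\xi)$ and $g(x)=g(x,\xi)$, where $\xi$ is the random input.

**Assumption 1** *The vector $\xi\in\mathbb R^d$ has a bounded density $\pi$ that vanishes outside a compact set $\Xi$. For some open $\Xi'\supset\Xi$, the functions $g,G:\mathcal U\times\Xi'\to\mathbb R$ and their Fréchet derivatives up to order two are bounded and Lipschitz continuous.*

**Assumption 2** *For each $x\in\mathcal U$, the infimum defining $\Phi(G(x))$ is attained at some $t(x)$, and*
$$\omega(h):=\sup_{x\in\mathcal U}\mathbb P(|G(x)-t(x)|\le h)\to0\quad\text{as }h\downarrow0.$$

It follows that $\lambda(x):=\mathbf 1\{G(x)>t(x)\}$ is the only subgradient of $\Phi$ at $G(x)$. Hence $J$ has the Gâteaux gradient
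$$\nabla J(x)=\mathbb E[\nabla_xg(x)+\lambda(x)\nabla_xG(x)].$$
If $T=\mathbb R$, then $\mathbb E[\lambda(x)]=\gamma$.

For a stationary point $x^\star$ of $J$, put
$$t^\star=t(x^\star),\quad\lambda^\star=\lambda(x^\star),\quad a=\nabla_xG(x^\star,\cdot),\quad\Sigma=\{\xi\in\Xi\mid G(x^\star,\xi)=t^\star\}.$$
We call $x^\star$ *nondegenerate* if the following two conditions hold.

(N1) The gradient $\nabla_\xi G(x^\star,\cdot)$ does not vanish on $\Sigma$. The density $\pi$ is continuous at almost every point of $\Sigma$ with respect to surface measure $\mathrm dS$. The measure $\mathrm d\nu=\pi\,|\nabla_\xi G(x^\star,\cdot)|^{-1}\mathrm dS$ on $\Sigma$ is nonzero.

(N2) The operators
$$H=\mathbb E[\nabla_x^2g(x^\star)+\lambda^\star\nabla_x^2G(x^\star)],\qquad M=H+\int(a-\bar a)\otimes(a-\bar a)\,\mathrm d\nu\tag{2}$$
have bounded inverses. Here $\bar a=0$ if $T=\{0\}$, and $\bar a=\nu(\Xi)^{-1}\int a\,\mathrm d\nu$ if $T=\mathbb R$.

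The operator $H$ is the Hessian of the Lagrangian, and $M$ is the Hessian of $J$ (see Remark 1). Neither is assumed to be positive.

**Assumption 3** *There are levels $\inf_{\mathcal U}J<\alpha_0<\alpha_1$ such that $\mathcal S=\{x\in\mathcal U\mid J(x)\le\alpha_1\}$ has positive distance from the boundary of $\mathcal U$. The set $\mathcal S$ contains finitely many stationary points, all nondegenerate. For each $\delta>0$, the norm $\|\nabla J\|$ is bounded away from zero at the points of $\mathcal S$ whose distance from these stationary points is at least $\delta$.*

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. We write $\mathbb P_N$, $\mathbb E_N$, $\Phi_N$ and $J_N$ for the empirical versions of $\mathbb P$, $\mathbb E$, $\Phi$ and $J$. A subscript $i$ denotes evaluation at $\xi_i$. On $\mathbb R^N$ we use the norms $\|Y\|_2=\mathbb E_N[Y^2]^{1/2}$ and $\|Y\|_\infty$.

The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. The letters $c$ and $C$ denote positive deterministic constants that do not depend on $N$. The constant $K$ exceeds all bounds and Lipschitz constants in Assumption 1 by at least one.

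## 3 Primal-Dual Algorithm with a Sample-Size Penalty.

Let $\mathfrak A_N=[0,1]^N$ if $T=\{0\}$, and $\mathfrak A_N=\{\theta\in[0,1]^N\mid\mathbb E_N[\theta]=\gamma\}$ if $T=\mathbb R$. Then $\Phi_N(Y)=\max_{\theta\in\mathfrak A_N}\mathbb E_N[\theta Y]$, and $\partial\Phi_N(Y)$ is the set of maximizers.

Define the threshold $t_N(Y)$ to be zero if $T=\{0\}$, and the $\lceil\gamma N\rceil$-th largest entry of $Y$ otherwise. Every $\theta\in\partial\Phi_N(Y)$ equals one where $Y>t_N(Y)$ and zero where $Y<t_N(Y)$.

Following [12], we set $\ell(x,\theta)=\mathbb E_N[g(x)+\theta G(x)]$ and, for $\lambda\in\mathfrak A_N$ and $r>0$,
$$L(x,\lambda,r)=\max_{\theta\in\mathfrak A_N}\Big\{\ell(x,\theta)-\frac1{2r}\|\theta-\lambda\|_2^2\Big\}.\tag{3}$$
The maximizer and the gradient are
$$\Lambda(x,\lambda,r)=\mathbf P_{\mathfrak A_N}(\lambda+rG(x)),\qquad\nabla_xL(x,\lambda,r)=\nabla_x\ell(x,\Lambda(x,\lambda,r)),\tag{4}$$
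where $\mathbf P$ denotes the projection. Directly from (3),
$$0\le J_N(x)-L(x,\lambda,r)\le\frac1{2r}\|\theta-\lambda\|_2^2\qquad\forall\,\theta\in\partial\Phi_N(G(x)).\tag{5}$$

We call $(x,\theta)$ an *$h$-pair* if $\theta\in\partial\Phi_N(G(x)+w)$ for some $w$ with $\|w\|_\infty\le h$. A *KKT pair* is a $0$-pair with $\nabla_x\ell(x,\theta)=0$. For $\theta=\Lambda(x,\lambda,r)$, the inclusion holds with $w=(\lambda-\theta)/r$. Thus $(x,\theta)$ is a $(\|\theta-\lambda\|_\infty/r)$-pair, and in particular a $(1/r)$-pair.

An *Armijo step* for a function $L$ replaces $x$ by $x-su$, where $u=\nabla L(x)$. The step size $s$ is the largest of $1,\frac12,\frac14,\dots$ for which $x-su\in\mathcal U$ and $L(x-su)\le L(x)-\frac s2\|u\|^2$.

---

**Algorithm 1** Primal-Dual Risk Minimization with a Sample-Size Penalty

**Initialize:** Given $x_0\in\mathcal U$, $\lambda_0\in\mathfrak A_N$ and $\tau\in(0,1)$, set $r_0=N$ and $\tau_0=1$.

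**For** $k=0,1,2,\dots$

1. Starting from $x=x_k$, take Armijo steps for $L(\cdot,\lambda_k,r_k)$ until
$$r_k\|\nabla_xL(x,\lambda_k,r_k)\|\le\max\{\tau_k,\ \|\Lambda(x,\lambda_k,r_k)-\lambda_k\|_\infty\}.\tag{6}$$
Call the result $x_{k+1}$.
2. Set $\lambda_{k+1}=\Lambda(x_{k+1},\lambda_k,r_k)$ and $\Delta_k=\|\lambda_{k+1}-\lambda_k\|_\infty$.
3. If $\Delta_k>\tau_k$ (*failure*), set $r_{k+1}=2r_k$ and $\tau_{k+1}=1$.
4. If $\Delta_k\le\tau_k$ (*success*), return $(x_{k+1},\lambda_{k+1})$ when $\tau_k\le\tau$. When $\tau_k>\tau$, set $r_{k+1}=r_k$ and $\tau_{k+1}=\tau_k/2$.

**End For**

---

This is an instance of Algorithm 1 in [12]. The relative test in (6) follows Rockafellar [18], and resetting the tolerance follows [5].

## 4 Structure of the Sampled Problem.

We examine the sampled problem at distances of order one, then at distances between $1/N$ and one, and finally at distances of order $1/N$. The norm $\|\cdot\|_{\rm BL}$ of a signed measure is the supremum of its integrals against functions that are bounded by one and $1$-Lipschitz. On a compact space, this norm metrizes weak convergence of finite nonnegative measures.

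**Lemma 1** *Let Assumptions 1 and 2 hold. For each $\epsilon>0$ there is $h>0$ such that, w.h.p., every $h$-pair satisfies*
$$|J_N(x)-J(x)|\le\epsilon\quad\text{and}\quad\|\nabla_x\ell(x,\theta)-\nabla J(x)\|\le\epsilon.$$

*Proof* We have $\|\mathbb P_N-\mathbb P\|_{\rm BL}\to0$ in probability. This gives the first bound, since $t$ in (1) may be restricted to a bounded set.

Approximating indicators by Lipschitz functions and using Assumption 2, we also obtain $(\mathbb E_N-\mathbb E)[\lambda(x)\varphi]\to0$. The convergence is uniform in $x$ and over uniformly bounded, uniformly Lipschitz $\varphi$. Likewise, the set $\{|G(x)-t(x)|\le h\}$ has $\mathbb P_N$-measure at most $\omega(2h)+o(1)$.

Let $\theta\in\partial\Phi_N(G(x)+w)$ with $\|w\|_\infty\le h$, and let $t=t_N(G(x)+w)$. Outside the set just mentioned, $\theta\le\lambda(x)$ if $t\ge t(x)$, and $\theta\ge\lambda(x)$ if $t\le t(x)$. For $T=\{0\}$ both inequalities hold. For $T=\mathbb R$ we have $\mathbb E_N[\theta-\lambda(x)]=o(1)$. In either case,
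$$\mathbb E_N|\theta-\lambda(x)|\le2\omega(2h)+o(1).$$
The second bound follows by testing the gradients against unit vectors of $\mathcal X$. □

### 4.1 Intermediate Scales.

For the rest of Section 4, let Assumptions 1 and 2 hold and let $x^\star$ be a nondegenerate stationary point. For $z=(x,t)\in\mathcal U\times T$, define
$$\Gamma(z)=G(x)-t,\qquad f(z)=g(x)+\gamma t,\qquad D(z,\theta)=\mathbb E_N[\nabla_zf(z)+\theta\nabla_z\Gamma(z)].$$
If $\theta\in\mathfrak A_N$, then $D(z,\theta)=(\nabla_x\ell(x,\theta),0)$. Put $z^\star=(x^\star,t^\star)$, $\tilde a=\nabla_z\Gamma(z^\star)$, and
$$\tilde M=\operatorname{diag}(H,0)+\int\tilde a\otimes\tilde a\,\mathrm d\nu\quad\text{on }\mathcal X\times T.$$
This operator is invertible. It equals $M$ if $T=\{0\}$, and otherwise $M$ is the Schur complement of its entry $\nu(\Xi)$.

We say that $\theta\in[0,1]^N$ is *$h$-adapted* to $z$ if $\theta_i=\mathbf 1\{\Gamma_i(z)>0\}$ whenever $|\Gamma_i(z)|>h$. The multiplier of an $h$-pair is $h$-adapted to $(x,t_N(G(x)+w))$.

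We need two consequences of (N1). First, let $\mu_{z,h}$ be $h^{-1}$ times the law of $(\Gamma(z,\xi)/h,\xi)$, restricted to $[-1,1]\times\Xi$. Then
$$\|\mu_{z,h}-\mu\|_{\rm BL}\to0\quad\text{as }(z,h)\to(z^\star,0),\qquad\text{where }\mu:=\mathrm ds\otimes\nu.\tag{7}$$
To see this, use $\Gamma(z,\cdot)$ as one coordinate near each point of $\Sigma$. This change of variables depends continuously on $z$ in $C^1$. A partition of unity and dominated convergence then give (7).

Second, for each $\delta>0$ there is $\delta_1>0$ such that, w.h.p.,
$$\|x-x^\star\|\le\delta_1,\ \ \|w\|_2\le\delta_1\quad\Longrightarrow\quad\|(x,t_N(G(x)+w))-z^\star\|\le\delta.\tag{8}$$
Only the case $T=\mathbb R$ needs an argument. Since $\nu\ne0$,
$$\mathbb P(\Gamma(z^\star)>\delta/4)<\gamma<\mathbb P(\Gamma(z^\star)>-\delta/4).$$
These inequalities hold w.h.p. for $\mathbb P_N$ with a fixed margin. By Chebyshev's inequality, $G(x)+w$ differs from $G(x^\star)$ by more than $\delta/4$ on only a fraction $O(\delta_1^2/\delta^2)$ of the sample. This proves (8).

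**Proposition 1** *There is a constant $C_0$, and for each $\epsilon\in(0,1)$ there is $\delta>0$, with the following property. Given $\eta>0$, for every sufficiently large $R$ and then every sufficiently large $N$, there is a random point $\hat z=(\hat x,\hat t)$ such that:*

*(a) With probability at least $1-\eta$, we have $\|\hat z-z^\star\|\le N^{-1/3}$ and*
$$\mathbb P_N(|\Gamma(z)|\le h)+\|D(z,\theta)-\tilde M(z-\hat z)\|\le C_0h+\epsilon\Big(\|z-\hat z\|+\frac RN\Big)\tag{9}$$
*whenever $\|z-z^\star\|\le\delta$, $0\le h\le\delta$, and $\theta$ is $h$-adapted to $z$.*

*(b) There is a $\sigma$-algebra $\mathcal F$ that determines $\hat z$, the set $I=\{i\mid|\Gamma_i(\hat z)|\le R/N\}$, and the samples outside $I$. Given $\mathcal F$, the samples in $I$ are independent with law $\mathbb P(\,\cdot\mid|\Gamma(\hat z)|\le R/N)$.*

*Proof* Fix a small $\sigma>0$. Constants in this proof do not depend on $\sigma$ or $R$ unless indicated. By (7), choose $\bar h\le\sigma$ such that $\|\mu_{z,h}-\mu\|_{\rm BL}\le\sigma^2$ for $\|z-z^\star\|\le\bar h$ and $0<h\le\bar h$. Let $h_j=2^{n-j}R/N$ for $0\le j\le n$, where $n$ is chosen so that $\bar h/2<h_0\le\bar h$.

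*Step 1: Construction.* Put $z_0=z^\star$. Given $z_j$, define the layer $\Xi_j=\{|\Gamma(z_j)|\le h_j\}$, its index set $I_j=\{i\mid\xi_i\in\Xi_j\}$, and
$$q_j=\frac1N\sum_{i\notin I_j}\big[\nabla f_i(z_j)+\mathbf 1\{\Gamma_i(z_j)>0\}\nabla\Gamma_i(z_j)\big]+h_j\int(2\nabla f(z^\star)+\tilde a)\,\mathrm d\nu.$$
Set $z_{j+1}=z_j-\tilde M^{-1}q_j$ if this step has length at most $h_j/(2K)$. Otherwise set $z_{j+1}=z_j$. Finally, let $\hat z=z_n$.

By construction, $\Xi_{j+1}\subset\Xi_j$ and $\|z_j-z^\star\|\le h_0/K$. Let $\mathcal F_j$ be generated by $I_0,\dots,I_j$ and the samples outside $I_j$. The vector $q_j$ does not use the values of the samples in $I_j$, so $\Xi_{j+1}$ is determined by $\mathcal F_j$. By induction, given $\mathcal F_j$, the samples in $I_j$ are independent with law $\mathbb P(\cdot\mid\Xi_j)$. This proves (b) with $\mathcal F=\mathcal F_n$.

*Step 2: Concentration in all layers.* Let $s_i=\Gamma_i(z_j)/h_j$, and let $\mu_j$ place mass $1/(Nh_j)$ at each point $(s_i,\xi_i)$ with $i\in I_j$. Put $p_j=\mathbb P(\Xi_j)$ and $\zeta_j=|I_j|/(Np_j)$. For small $\sigma$, we have $\nu(\Xi)\le p_j/h_j\le3\nu(\Xi)$.

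Given $\mathcal F_j$, the number $|I_{j+1}|$ is binomial with parameters $|I_j|$ and $p_{j+1}/p_j$. Hence $\zeta_j$ is a martingale with mean one, and
$$\mathbb E[(\zeta_j-1)^2]\le\sum_{l\le j}\frac C{Nh_l}\le\frac C{Nh_j}.$$
Moreover, $\mathbb E[\mu_j\mid\mathcal F_j]=\zeta_j\mu_{z_j,h_j}$. For $|\varphi|\le1$, the conditional variance of $\int\varphi\,\mathrm d\mu_j$ is at most $|I_j|/(Nh_j)^2$. Therefore
$$\mathbb E\Big[\Big(\int\varphi\,\mathrm d(\mu_j-\mu_{z_j,h_j})\Big)^2\Big]\le\frac C{Nh_j}.$$

By the Arzelà–Ascoli theorem, the test functions defining $\|\cdot\|_{\rm BL}$ have a finite $\sigma^2$-net, which we take to contain the constant one. Apply Chebyshev's inequality to this net and use $\sum_j(Nh_j)^{-1}\le2/R$. With probability at least $1-C_\sigma/R$,
$$\|\mu_j-\mu\|_{\rm BL}\le C\sigma^2\quad\text{for all }j.\tag{10}$$

Also, w.h.p.,
$$\|D(z^\star,\lambda^\star)\|\le N^{-2/5}\quad\text{and}\quad\|\nabla_x^2\ell(x^\star,\lambda^\star)-H\|\le\sigma.$$
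The first bound concerns an average of bounded, centered, independent vectors. The second is the law of large numbers for an integrand with relatively compact range. We work on these events from now on.

*Step 3: Expansion at one scale.* Let $z=z_j+h_jv$ with $\|v\|\le1/(2K)$. For $i\notin I_j$, the number $\Gamma_i(z)$ has the sign of $\Gamma_i(z_j)$ and modulus greater than $h_j/2$. For $i\in I_j$,
$$\Gamma_i(z)/h_j=s_i+\langle\tilde a(\xi_i),v\rangle+O(\sigma).$$
Bracket indicators of intervals in the variable $s+\langle\tilde a(\xi),v\rangle$ by piecewise linear functions with transition width $O(\sigma)$. These functions are $O(1/\sigma)$-Lipschitz, uniformly in $v$. Thus (10) gives
$$\mathbb P_N(|\Gamma(z)|\le h)\le2\nu(\Xi)h+C\sigma h_j\qquad\text{for }0\le h\le h_j/2.\tag{11}$$

Write $D(z)=D(z,\mathbf 1\{\Gamma(z)>0\})$. By the same bracketing, the samples in $I_j$ contribute to $D(z)$ the amount
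$$h_j\int\big[\nabla f(z^\star)+\mathbf 1\{s+\langle\tilde a,v\rangle>0\}\tilde a\big]\mathrm d\mu=h_j\int\big[2\nabla f(z^\star)+(1+\langle\tilde a,v\rangle)\tilde a\big]\mathrm d\nu,$$
up to an error $O(\sigma h_j)$.

The contribution of the other samples is smooth in $z$. Their indicators agree with $\lambda^\star$ outside $I_0$, and $|I_0|/N=O(\sigma)$. Hence the derivative of this contribution is $\operatorname{diag}(H,0)+O(\sigma)$. Altogether, for some constant $C'$,
$$\|D(z)-q_j-\tilde M(z-z_j)\|\le C'\sigma h_j.\tag{12}$$

*Step 4: Passing between scales.* We claim that $\|q_j\|\le3C'\sigma h_j$ for all $j$. For $j=0$ and large $N$, this follows from (12) at $z^\star$. If it holds for $j$ and $\sigma$ is small, then the full step to $z_{j+1}$ is taken. Thus (12) gives $\|D(z_{j+1})\|\le2C'\sigma h_{j+1}$. Applying (12) at level $j+1$ proves the claim.

Summing the steps yields $\|\hat z-z_j\|\le C\sigma h_j\le h_j/(4K)$. Consequently, if $4K(\|z-\hat z\|+h)\le h_j$, then (11) holds and
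$$\|D(z)-\tilde M(z-\hat z)\|\le C\sigma h_j.$$
For the largest such $j\le n$, we have $h_j\le8K(\|z-\hat z\|+h)+R/N$. Replacing the indicator by an $h$-adapted $\theta$ changes $D$ by at most $K\,\mathbb P_N(|\Gamma(z)|\le h)$. Taking $\sigma$ small in terms of $\epsilon$ proves (9) whenever $4K(\|z-\hat z\|+h)\le h_0$.

This range includes $z=z^\star$ with $h=0$. For small $\sigma$, it follows that
$$\|\hat z-z^\star\|\le C(N^{-2/5}+R/N)\le N^{-1/3}.$$
Part (a) follows with $\delta=\bar h/(32K)$. □

*Remark 1* Step 3 also applies to $\mathbb P$ itself, with $z_j=z^\star$ and $\mu_j=\mu_{z^\star,h_j}$. Hence (9) holds for the unsampled problem with $\hat z=z^\star$ and without the term $R/N$. Eliminating $t$ gives $\nabla J(x)=M(x-x^\star)+o(\|x-x^\star\|)$.

### 4.2 The Scale $1/N$.

At the last scale, the problem is close to a quadratic program of bounded dimension. The next lemma combines a genericity argument in the spirit of [20] with stability in the spirit of [17].

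Let $Q\subset\mathbb R^m$ be a nonempty polytope with normal cones $\mathcal N_Q(\theta)$. A point $\theta\in Q$ is *critical* for $\psi$ if $\nabla\psi(\theta)\in\mathcal N_Q(\theta)$. We call $\psi$ *$C$-regular* if:

- it has at most $C$ critical points;
- its values at distinct critical points differ by at least $1/C$;
- for every $e\in\mathbb R^m$, each $\theta\in Q$ with $\nabla\psi(\theta)+e\in\mathcal N_Q(\theta)$ lies within $C|e|$ of a critical point.

For $\beta\in\mathbb R^m$ and symmetric $W$, let $\psi_{\beta,W}(\theta)=\beta^\top\theta-\frac12\theta^\top W\theta$. Let $\mathcal O$ consist of those $(\beta,W)$ for which, for some $C$, every $\psi$ with $\|\psi-\psi_{\beta,W}\|_{C^2(Q)}\le1/C$ is $C$-regular. This set is open, and one constant $C$ serves on any compact subset.

**Lemma 2** *For every symmetric $W$, we have $(\beta,W)\in\mathcal O$ for almost every $\beta$.*

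*Proof* Let $F$ be a face of $Q$ with direction space $V$. Its normal cone $\mathcal N_F$ spans $V^\perp$. A point $\theta\in\operatorname{ri}F$ is critical for $\psi_{\beta,W}$ exactly when $\beta=W\theta+n$ with $n\in\mathcal N_F$.

The affine map $(\theta,n)\mapsto W\theta+n$ from $\operatorname{aff}F\times V^\perp$ to $\mathbb R^m$ is bijective exactly when $\mathbf P_VW|_V$ is invertible. If it is not bijective, its range is a null set. If it is bijective, the points with $n$ on the relative boundary of $\mathcal N_F$ have a null image. Hence, for almost every $\beta$, each critical point has $\mathbf P_VW|_V$ invertible and $n\in\operatorname{ri}\mathcal N_F$. In particular, the relative interior of each face contains at most one critical point.

For a face with invertible $\mathbf P_VW|_V$, the solution $\theta_F(\beta)\in\operatorname{aff}F$ is affine in $\beta$. The function $\beta\mapsto\psi_{\beta,W}(\theta_F(\beta))$ has gradient $\theta_F(\beta)$. The set where two such functions agree but their gradients differ is therefore null. Thus the critical values are distinct for almost every $\beta$.

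Fix $\beta$ outside these null sets. Near each critical pair $(\theta,n)\in\operatorname{ri}F\times\operatorname{ri}\mathcal N_F$, the graph of $\mathcal N_Q$ coincides with $\operatorname{aff}F\times V^\perp$. If $\psi$ is close to $\psi_{\beta,W}$ and $e$ is small, compactness forces every solution of the perturbed inclusion into one of these neighborhoods. There the inclusion reads
$$\mathbf P_V(\nabla\psi(\theta)+e)=0,\qquad\theta\in\operatorname{aff}F.$$
The inverse function theorem gives a unique local solution, which is uniformly Lipschitz in $e$ and continuous in $\psi$. This proves the three properties for small $e$. For other $e$, the distance bound is trivial, since $Q$ is bounded and a maximizer of $\psi$ is critical. □

Put $c_M=1/\|M^{-1}\|$.

**Proposition 2** *There is $\delta_1>0$ with the following property. For each $\eta>0$, there are $\rho\ge100/c_M$ and $C$ such that, for large $N$, the following holds with probability at least $1-\eta$.*

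*There is a point $\hat x$ with $\|\hat x-x^\star\|\le N^{-1/3}$. Call $\mathcal C=\{x\mid\|x-\hat x\|\le\rho/N\}$ the core of $x^\star$. Let $(x,\theta)$ and $(x',\theta')$ be any $(1/N)$-pairs with $x,x'\in B(x^\star,\delta_1)$, and put $u=\nabla_x\ell(x,\theta)$ and $u'=\nabla_x\ell(x',\theta')$. Then:*

*(a) $\|u-M(x-\hat x)\|\le\frac{c_M}{100}(\|x-\hat x\|+\rho/N)$.*

*(b) If $x,x'\in\mathcal C$, then $\theta$ and $\theta'$ differ in at most $C$ entries, and*
$$\|x-x'\|\le C(\|u-u'\|+\|\theta-\theta'\|_\infty/N).$$

*(c) At most $C$ KKT pairs have their first component in $\mathcal C$. The values of $J_N$ at distinct such pairs differ by at least $1/(CN^2)$.*

*(d) If $(x,\theta)$ is an $h$-pair with $\|u\|+h\le1/(CN)$, then one of these KKT pairs $(\bar x,\bar\theta)$ satisfies*
$$N\|x-\bar x\|+\|\theta-\bar\theta\|_\infty\le CN(\|u\|+h).$$

*Proof* *Step 1: Most multipliers are fixed.* Apply Proposition 1 with a small $\epsilon$, failure probability $\eta/3$, and large $R\ge\max\{2,C_0/\epsilon\}$. Take $\delta_1$ from (8). For a $(1/N)$-pair with $x\in B(x^\star,\delta_1)$, put $z=(x,t_N(G(x)+w))$. Then (9) gives
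$$\|(u,0)-\tilde M(z-\hat z)\|\le2\epsilon(\|z-\hat z\|+R/N).$$
If $T=\mathbb R$, the last component of $\tilde M(z-\hat z)$ is $\nu(\Xi)(t-\hat t-\langle\bar a,x-\hat x\rangle)$. Eliminating it yields, for either choice of $T$,
$$\|z-\hat z\|\le C_1\Big(\|x-\hat x\|+\frac{\epsilon R}N\Big),\qquad\|u-M(x-\hat x)\|\le C_1\epsilon\Big(\|x-\hat x\|+\frac RN\Big).$$
The constant $C_1\ge1$ does not depend on $\epsilon$ or $R$.

Set $\rho=R/(4KC_1)$, with $R$ large enough that $\rho\ge100/c_M$. For $\epsilon$ small in terms of the problem alone, we obtain (a). For $x\in\mathcal C$ we also obtain $K\|z-\hat z\|\le R/(2N)$, and hence
$$\theta_i=\hat\theta_i:=\mathbf 1\{\Gamma_i(\hat z)>0\}\qquad\forall\,i\notin I.\tag{13}$$

From now on, constants may depend on $R$. By (9), $m:=|I|\le C$. We identify the elements of $\mathfrak A_N$ that satisfy (13) with a polytope $Q\subset\mathbb R^m$. This polytope is either the unit cube or a slice of it with coordinate sum in $\gamma N+\mathbb Z$. Since $\gamma$ is rational, only finitely many polytopes occur as $N$ varies.

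*Step 2: Rescaling.* Extend $\theta\in\mathbb R^m$ to $\mathbb R^N$ by (13), and define
$$\mathcal L(y,\theta)=N^2\big[\ell(\hat x+y/N,\theta)-\ell(\hat x,0)\big]-N\hat t\sum_{i\in I}\theta_i.$$
The last term is constant on $Q$. For $i\in I$, put $b_i=N\Gamma_i(\hat z)$ and $(Ay)_i=\langle a(\xi_i),y\rangle$. Also put
$$q^\circ=\sum_{i\notin I}\big[\nabla_xg_i(\hat x)+\hat\theta_i\nabla_xG_i(\hat x)\big],\qquad q=q^\circ+\sum_{i\in I}\nabla_xg_i(x^\star).$$
Inequality (9) at $\hat z$ gives $\|q^\circ\|\le C$. It also shows that $\hat\theta$ and $\lambda^\star$ differ on a fraction $O(N^{-1/3})$ of the sample. Outside an event of vanishing probability, Taylor's formula and the law of large numbers therefore give
$$\mathcal L(y,\theta)=\langle q,y\rangle+\tfrac12\langle Hy,y\rangle+\theta^\top(b+Ay)+o(1)\tag{14}$$
in $C^2$ on bounded sets.

Consequently, $y\mapsto y-H^{-1}\nabla_y\mathcal L(y,\theta)$ is a contraction of a fixed large ball of radius greater than $\rho$. This holds for all $\theta$ near $Q$. On that ball,
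$$\|y-y'\|\le C\big(\|\nabla_y\mathcal L(y,\theta)-\nabla_y\mathcal L(y',\theta')\|+|\theta-\theta'|\big).\tag{15}$$
Since $\nabla_y\mathcal L=N\nabla_x\ell$, relations (13) and (15) prove (b).

Let $y(\theta)$ be the fixed point of this contraction, and set $\psi(\theta)=\mathcal L(y(\theta),\theta)$. Then $\nabla\psi(\theta)=\nabla_\theta\mathcal L(y(\theta),\theta)$. By (14), up to an additive constant,
$$\psi=\psi_{\beta,W}+o(1)\ \text{ in }C^2(Q),\qquad\beta=b-AH^{-1}q,\qquad W=AH^{-1}A^*.$$

*Step 3: Regularity of $\psi$.* Condition on $\mathcal F$. Restrict to the $\mathcal F$-measurable event on which $Q$ is nonempty and the above bounds on $m$, $q^\circ$ and $\hat z-z^\star$ hold. By Proposition 1(b) and (7), the conditional law of $(b_i,\xi_i)_{i\in I}$ converges weakly, uniformly on this event. In the limit, $b$ is uniform on $[-R,R]^m$ and independent of the $\xi_i$.

The pair $(\beta,W)$ is a Lipschitz function of these variables, uniformly in $q^\circ$. It lies in a fixed compact set $\mathcal D_1\times\mathcal D_2$. Under the limit law and given the $\xi_i$, the matrix $W$ is fixed and $\beta$ has density at most $(2R)^{-m}\le1$. Testing with a Lipschitz cutoff, we see that the conditional probability of $\operatorname{dist}((\beta,W),\mathcal O^c)\le\sigma$ is at most
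$$\sup_{W'\in\mathcal D_2}\operatorname{Leb}\{\beta'\in\mathcal D_1\mid\operatorname{dist}((\beta',W'),\mathcal O^c)\le2\sigma\}+o(1).$$
The measure in this expression is upper semicontinuous in $W'$. By Lemma 2, it decreases to zero as $\sigma\downarrow0$. Dini's theorem makes this convergence uniform in $W'$.

Outside a further event of probability $\eta/3$, the pair $(\beta,W)$ thus lies in a fixed compact subset of $\mathcal O$. Since only finitely many $Q$ occur, $\psi$ is then $C$-regular for large $N$ with a deterministic $C$.

*Step 4: Conclusion.* By (13), for $x\in\mathcal C$ every maximizer of $\mathbb E_N[\theta G(x)]$ over $\mathfrak A_N$ belongs to $Q$. The KKT pairs in $\mathcal C$ are therefore exactly the pairs $(\hat x+y(\bar\theta)/N,\bar\theta)$ with $\bar\theta$ critical for $\psi$ and $\|y(\bar\theta)\|\le\rho$. Their objective values equal $N^{-2}\psi(\bar\theta)$ plus a common constant. This proves (c).

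For (d), put $y=N(x-\hat x)$. Part (a) and $\|u\|\le1/N$ imply $\|y\|\le\rho/2$. By (15), $\|y-y(\theta)\|\le CN\|u\|$. Moreover,
$$\nabla_\theta\mathcal L(y,\theta)+N(w_i)_{i\in I}\in\mathcal N_Q(\theta).$$
Hence $\nabla\psi(\theta)+e\in\mathcal N_Q(\theta)$ with $|e|\le CN(\|u\|+h)$. Regularity and (15) give a critical point $\bar\theta$ with
$$|\theta-\bar\theta|+\|y-y(\bar\theta)\|\le CN(\|u\|+h).$$
Taking the constant in the statement large enough makes the right-hand side at most $\rho/2$. Thus $\bar\theta$ corresponds to a KKT pair in $\mathcal C$. □

## 5 Convergence Analysis.

### 5.1 Total Complexity.

Let Assumptions 1–3 hold and fix $\eta>0$. Choose $\delta>0$ such that the balls $B(x^\star,2\delta)$ around the stationary points in $\mathcal S$ are disjoint and contained in $\mathcal U$, with $2\delta\le\delta_1$ for each of them. Let $c_0>0$ be a lower bound for $\|\nabla J\|$ on
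$$\mathcal S_{\rm out}=\mathcal S\setminus\bigcup_{x^\star}B(x^\star,\delta).$$

For large $N$, there is an event $\mathcal E$ of probability at least $1-\eta$ on which:

- Proposition 2 holds at every stationary point in $\mathcal S$, with a common constant $C_2$;
- Lemma 1 holds with $\epsilon=c_0/10$;
- $\sup_{\mathcal U}|J_N-J|$ is bounded by a deterministic null sequence.

**Lemma 3** *On $\mathcal E$ and for large $N$, the following statements hold for $L=L(\cdot,\lambda,r)$, for all $\lambda\in\mathfrak A_N$ and $r\ge N$.*

*(a) We have $\|\nabla L\|\ge0.9c_0$ on $\mathcal S_{\rm out}$. Every $x\in\mathcal S$ with $\|\nabla L(x)\|\le1/N$ lies in a core.*

*(b) On each core, $\|\nabla L\|\le C/N$, $0\le J_N-L\le C/(rN)$, and $\nabla L$ is $(Cr/N)$-Lipschitz.*

*(c) There is a constant $\kappa\ge\max\{1,6C_2\}$ with the following property. Suppose $r\ge\kappa N$, $x\in\mathcal S$ and $r\|\nabla L(x)\|\le1$, and put $\theta=\Lambda(x,\lambda,r)$. Then a KKT pair $(\bar x,\bar\theta)$ in the core containing $x$ satisfies*
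$$N\|x-\bar x\|+\|\theta-\bar\theta\|_\infty\le\frac{C_2N}r\big(r\|\nabla L(x)\|+\|\theta-\lambda\|_\infty\big),\tag{16}$$
$$|L(x,\lambda',r')-J_N(\bar x)|\le\frac1{3C_2N^2}\qquad\forall\,\lambda'\in\mathfrak A_N,\ r'\ge\kappa N.\tag{17}$$

*(d) Suppose $r\le\kappa'N$. There are $s_0>0$ and $C$, depending on $\kappa'$, such that every Armijo step from a point of $\mathcal S$ has $s\ge s_0$. Moreover, there is a set $\mathcal V$ of at most $C$ values of $L$ such that*
$$\operatorname{dist}(L(x),\mathcal V)\le C\|\nabla L(x)\|^2$$
*for all $x\in\mathcal S$ with $r\|\nabla L(x)\|\ge\|\Lambda(x,\lambda,r)-\lambda\|_\infty$.*

*Proof* Write $u=\nabla L(x)$, and recall that $(x,\Lambda(x,\lambda,r))$ is a $(1/N)$-pair. In $B(x^\star,2\delta)$, Proposition 2(a) gives
$$\|u\|\le C(\|x-\hat x\|+1/N),\qquad\|u\|\ge0.9c_M\|x-\hat x\|\ \text{ if }\|x-\hat x\|\ge\frac\rho{2N}.\tag{18}$$
Together with Lemma 1, this proves (a) and the first bound in (b).

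On a core, the maximizer $\theta$ in (3) and any $\theta^0\in\partial\Phi_N(G(x))$ differ in at most $C_2$ entries. We must also account for entries in which $\lambda$ differs from the fixed values (13). Their contribution to the penalty in (3) is
$$\varpi(\lambda,r)=\frac1{2rN}\sum_{i\notin I}(\lambda_i-\hat\theta_i)^2,$$
which is constant on the core. Since both maximizers satisfy (13),
$$0\le J_N-L-\varpi(\lambda,r)\le\frac{|I|}{2rN}\quad\text{on the core}.$$
**The value comparisons in (b) and (17) therefore need a restriction.** They hold as written when the multiplier satisfies (13). For a general multiplier, they hold with $L+\varpi$ in place of $L$. We use them only in this form, and only to compare points of one core for the same multiplier and penalty, so that $\varpi$ cancels.

For $x,x'$ in a core, let $\theta,\theta'$ be the projections in (4). Firm nonexpansiveness gives
$$|\theta-\theta'|^2\le r(\theta-\theta')^\top(G(x)-G(x')).$$
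Since $\theta-\theta'$ has at most $C_2$ nonzero entries, $\sum_i|\theta_i-\theta_i'|\le Cr\|x-x'\|$. The Lipschitz bound follows from (4).

For (c), apply Proposition 2(d) with $h=\|\theta-\lambda\|_\infty/r$. This gives (16) and, in particular, $\|x-\bar x\|\le2C_2/(\kappa N)$. By (b),
$$|L(x,\lambda',r')+\varpi(\lambda',r')-J_N(\bar x)|\le C/(\kappa N^2),$$
where $C$ does not depend on $\kappa$. A large $\kappa$ gives (17) in the form just described.

For the step size in (d), it suffices to show that
$$\|\nabla L(x')-u\|\le\tfrac12\|u\|\quad\text{whenever }\|x'-x\|\le2s_0\|u\|.$$
For small $s_0$, such points $x'$ lie in $\mathcal U$. There are three cases.

1. If $x\in\mathcal S_{\rm out}$, then $(x,\Lambda(x',\lambda,r))$ is a $(1/N+K\|x'-x\|)$-pair. Lemma 1 bounds the difference by $0.2c_0+2K\|x'-x\|$.
2. If $x\in B(x^\star,\delta)$ and $\|x-\hat x\|\ge\rho/(2N)$, then (18) gives $\|x'-x\|\le\min\{\delta,\|x-\hat x\|\}$. Proposition 2(a) bounds the difference by $\|M\|\,\|x'-x\|+0.07c_M\|x-\hat x\|$.
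3. If $\|x-\hat x\|<\rho/(2N)$, then $x'$ lies in the core, and (b) applies.

In each case, a small $s_0$ gives the required bound.

Finally, let $\mathcal V$ consist of the values of $L$ at the centers $\hat x$ and at the KKT points in the cores. On $\mathcal S_{\rm out}$, the last claim holds because $L$ is bounded.

If $x\in B(x^\star,\delta)$ and $\|u\|\ge1/(2C_2N)$, then (18) gives $\|x-\hat x\|\le C\|u\|$. Integrating (18) along the segment gives $|L(x)-L(\hat x)|\le C\|u\|^2$.

In the remaining case, $(x,\Lambda(x,\lambda,r))$ is a $\|u\|$-pair by hypothesis. Proposition 2(d) gives a KKT point with $\|x-\bar x\|\le2C_2\|u\|$. The Lipschitz bound in (b) then yields $|L(x)-L(\bar x)|\le C\|u\|^2$. □

We combine these properties with an error-bound argument of the kind used in [14].

**Theorem 1** *Let Assumptions 1–3 hold. For each $\eta>0$ there are $C$ and $N_0$ such that, for every $N\ge N_0$, the following holds with probability at least $1-\eta$. For all $x_0\in\mathcal U$ with $J(x_0)\le\alpha_0$, all $\lambda_0\in\mathfrak A_N$, and all $\tau\in(0,1)$:*

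*(a) Algorithm 1 keeps $r_k\le CN$.*

*(b) It stops after at most $C\log(N/\tau)$ evaluations of $L$, $\nabla_xL$ and $\Lambda$.*

*(c) If $\tau\le1/C$, its output $(x,\lambda)$ satisfies $N\|x-\bar x\|+\|\lambda-\bar\lambda\|_\infty\le C\tau$ for some KKT pair $(\bar x,\bar\lambda)$.*

*Proof* We work on $\mathcal E$ and write $L_k=L(\cdot,\lambda_k,r_k)$.

*Step 1: The iterates stay in $\mathcal S$ and never return to an earlier core.* Choose a deterministic null sequence $\epsilon_N$ that bounds $|L_k-J|$ on $\mathcal U$ and $|J-J(x^\star)|$ on the core of each $x^\star$. This is possible by (5).

Suppose $J(x_k)\le\alpha_0+4\epsilon_N$. All inner iterates of iteration $k$ then have $J\le\alpha_0+6\epsilon_N$, so they lie in $\mathcal S$ for large $N$. The inner loop terminates, because $L_k$ is bounded below and has a Lipschitz gradient. By (6) and Lemma 3(a), $x_{k+1}$ lies in the core of some stationary point $x_{k+1}^\star$. In particular, $J(x_1^\star)\le\alpha_0+3\epsilon_N$.

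Suppose that $k\ge1$ and $x_{k+1}^\star\ne x_k^\star$. An Armijo step of length $l$ decreases $L_k$ by at least $\frac12l\|\nabla L_k\|\ge\frac12l^2$. Either some step is longer than $\delta/2$, or the steps that start in $B(x_k^\star,2\delta)\setminus B(x_k^\star,\delta)$ have total length at least $\delta/2$. In both cases, $L_k$ decreases by a fixed positive constant $c_1$. Hence
$$J(x_{k+1}^\star)\le J(x_k^\star)-c_1+4\epsilon_N<J(x_k^\star).$$
By induction, $J(x_k^\star)$ is nonincreasing and $J(x_k)\le\alpha_0+4\epsilon_N$ for all $k$. The outer iterates change core only boundedly often.

*Step 2: The number of failures is bounded.* At most $1+\log_2\kappa$ failures occur while $r_k<\kappa N$. Once $r_k\ge\kappa N$, Lemma 3(c) attaches a KKT pair $(\bar x_{k+1},\bar\lambda_{k+1})$ to $(x_{k+1},\lambda_{k+1})$. By (6) and (16),
$$\|\lambda_{k+1}-\bar\lambda_{k+1}\|_\infty\le\tfrac13\max\{\tau_k,\Delta_k\}.\tag{19}$$

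Suppose $r_{k-1}\ge\kappa N$ and that $x_k,x_{k+1}$ lie in the same core. Then $\lambda_k$ satisfies (13) for that core. Since $L_k(x_{k+1})\le L_k(x_k)$, inequality (17) gives
$$J_N(\bar x_{k+1})\le J_N(\bar x_k)+\frac2{3C_2N^2}.$$
By Proposition 2(c), the attached pair either stays the same or has a strictly smaller objective value. Together with Step 1, this shows that the attached pair changes at most $C$ times.

Now let iteration $k$ fail with $r_k\ge\kappa N$. Since $\tau_k<\Delta_k\le1$, iteration $k-1$ exists and was successful. Thus $r_{k-1}=r_k$ and $\tau_{k-1}=2\tau_k$. If the attached pair did not change, (19) would give
$$\Delta_k\le\tfrac13\Delta_k+\tfrac23\tau_k,$$
which contradicts $\Delta_k>\tau_k$. Hence there are at most $C$ failures, and (a) follows. Since each success halves $\tau_k$, there are at most $C\log(2/\tau)$ outer iterations.

*Step 3: The cost of an arbitrary iteration.* By (a), Lemma 3(d) applies with a fixed $\kappa'$. Each Armijo step therefore uses boundedly many evaluations. A step is taken only where (6) fails, so it decreases $L_k$ by at least
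$$c\max\{\operatorname{dist}(L_k(x),\mathcal V),\ (\tau_k/N)^2\}.\tag{20}$$
Group the inner iterates by their nearest element of $\mathcal V$ and by the dyadic size of the maximum in (20). The values in one group lie in an interval of comparable size, so each group has boundedly many members. There are $O(\log(N/\tau_k))$ groups. Since $\tau_k\ge\tau/2$, any iteration costs at most $C\log(N/\tau)$ evaluations.

*Step 4: All but boundedly many iterations have constant cost.* By Steps 1 and 2, for all but boundedly many $k$, iterations $k-1$ and $k$ are successful and $x_k,x_{k+1}$ share a core. For such $k$,
$$\|\nabla_x\ell(x_k,\lambda_k)\|\le\frac{2\tau_k}N,\qquad\|\nabla_x\ell(x_{k+1},\lambda_{k+1})\|\le\frac{\tau_k}N,\qquad\Delta_k\le\tau_k.$$
Proposition 2(b) gives $\|x_{k+1}-x_k\|\le C\tau_k/N$. Expanding $L_k$ at $x_{k+1}$ with the Lipschitz bound of Lemma 3(b), we obtain
$$L_k(x_k)-L_k(x_{k+1})\le C(\tau_k/N)^2.$$
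By (20), this iteration takes boundedly many steps. Summing over all iterations proves (b).

The output is a $(\tau/N)$-pair with $\|\nabla_x\ell\|\le\tau/N$. Part (c) follows from Proposition 2(d). □

*Remark 2* Theorem 1 assumes no strict complementarity, linear independence or error bound for the sampled problem. Proposition 2 supplies the regularity that is needed. The KKT point in (c) need not be a local minimizer.

### 5.2 Sharpness of the Penalty Scale.

The next result applies to every penalty rule and every history of multipliers.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $x^\star$ be a nondegenerate stationary point at which $H$ is not positive semidefinite. There are $c,\delta_2>0$, and for each $\eta>0$ there is $c_\eta>0$, such that the following holds for large $N$ with probability at least $1-\eta$. If $1\le r\le c_\eta N$, $\lambda\in\mathfrak A_N$, and $x\in B(x^\star,\delta_2)$ is a local minimizer of $L(\cdot,\lambda,r)$, then*
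$$\|\Lambda(x,\lambda,r)-\lambda\|_2\ge\frac c{\sqrt r}.$$

*Proof* Choose a unit vector $v$ with $\langle Hv,v\rangle<0$. Apply Proposition 1 with a small $\epsilon$, and decrease $\delta$ so that $\delta\le\epsilon$. Take $\delta_1$ from (8), and set
$$\delta_2=\delta_1,\qquad c=\min\{\delta_1,\delta\sqrt\epsilon\},\qquad c_\eta=1/R.$$
The constants $C$ below do not depend on $\epsilon$ or $R$.

Let $\theta=\Lambda(x,\lambda,r)$ and $w=(\lambda-\theta)/r$. Suppose the claim fails, so that $\|w\|_2<cr^{-3/2}$. Put $t=t_N(G(x)+w)$ and $z=(x,t)$. By (8), $\|z-z^\star\|\le\delta$. Moreover, $D(z,\theta)=0$ and $\theta$ is $(1/r)$-adapted to $z$.

If $1/r\le\delta$, then (9) and $R/N\le1/r$ give $\|z-\hat z\|\le C/r$. If $1/r>\delta$, the same bound follows from $\|z-\hat z\|\le2\delta$.

Let $Z=\{i\mid\Gamma_i(z)+w_i=0\}$. By (9) and Chebyshev's inequality,
$$\frac{|Z|}N\le\mathbb P_N\Big(|\Gamma(z)|\le\frac\delta r\Big)+\mathbb P_N\Big(|w|>\frac\delta r\Big)\le\frac{C\epsilon}r.\tag{21}$$
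Furthermore, $\theta_i=\lambda_i^\star$ unless $|w_i|>\delta$ or $|\Gamma_i(z^\star)|\le(K+1)\delta$. By Chebyshev's inequality, (7) and the law of large numbers, these indices form a fraction at most $C\epsilon$ of the sample, w.h.p. Hence
$$\|\nabla_x^2\ell(x,\theta)-H\|\le C\epsilon.\tag{22}$$

Define
$$\phi_i(s)=\max_{0\le\vartheta\le1}\Big\{\vartheta s-\frac{(\vartheta-\lambda_i)^2}{2r}\Big\}.$$
For $\vartheta\in\mathfrak A_N$, we have $\mathbb E_N[\vartheta G(x')]=\gamma t+\mathbb E_N[\vartheta(G(x')-t)]$. Enlarging $\mathfrak A_N$ to the cube therefore gives
$$L(x',\lambda,r)\le\mathbb E_N[g(x')]+\gamma t+\frac1N\sum_i\phi_i(G_i(x')-t).$$

At $x'=x$, the unconstrained maximizer in $\phi_i$ is $\theta_i+r(\Gamma_i(z)+w_i)$. Its projection onto $[0,1]$ is $\theta_i$, so equality holds at $x$. For $i\notin Z$, the unconstrained maximizer lies strictly outside $[0,1]$, and $\phi_i$ is locally affine. For $i\in Z$, we use that $\phi_i'$ is $r$-Lipschitz. Since $\nabla_x\ell(x,\theta)=0$,
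$$L(x+sv,\lambda,r)-L(x,\lambda,r)\le\frac{s^2}2\Big(\langle\nabla_x^2\ell(x,\theta)v,v\rangle+K^2r\frac{|Z|}N\Big)+o(s^2).$$
By (21) and (22), the bracket is at most $\langle Hv,v\rangle+C\epsilon$. This is negative for small $\epsilon$, which contradicts local minimality. □

*Remark 3* Suppose a subproblem with $r_k\ge1$ is solved to local optimality near such a point $x^\star$. Then the dual stopping test $\|\lambda_{k+1}-\lambda_k\|_2\le\tau$ of [12, Eq. (18b)] can hold only if
$$r_k\ge\min\{c_\eta N,\ c^2\tau^{-2}\}.$$

Call $r>0$ *exact* if there is $(\bar x,\bar\lambda)\in\mathcal U\times\mathfrak A_N$ such that $\bar x$ minimizes $L(\cdot,\bar\lambda,r)$ on $\mathcal U$ and $\Lambda(\bar x,\bar\lambda,r)=\bar\lambda$. Equivalently, $L(\cdot,\cdot,r)$ has a saddle point. Let $r_N^\star$ be the infimum of the exact parameters.

**Theorem 3** *Let Assumptions 1–3 hold, and suppose $J$ has a unique minimizer $x^\star$ on $\mathcal U$. For each $\eta>0$ there is $C$ such that, for large $N$, we have $r_N^\star\le CN$ with probability at least $1-\eta$. If $H$ is not positive semidefinite at $x^\star$, then $C$ can be chosen so that, for large $N$,*
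$$\mathbb P\big(N/C\le r_N^\star\le CN\big)\ge1-\eta.$$

*Proof* By Ekeland's principle [8], every minimizing sequence of $J$ is asymptotic to one whose gradients tend to zero. Assumption 3 and uniqueness then force convergence to $x^\star$. By uniform convergence, near-minimizers of $J_N$ lie in any prescribed ball around $x^\star$, w.h.p. The same holds for $L(\cdot,\lambda,r)$ with $r\ge N$.

Work on $\mathcal E$ and let $r=\kappa N$. For any $\lambda$, Ekeland's principle gives a minimizing sequence $x_j$ of $L=L(\cdot,\lambda,r)$ with $\nabla L(x_j)\to0$. Eventually $x_j$ lies in the core of $x^\star$, and Lemma 3(c) attaches a KKT pair to it. In particular, this core contains a KKT pair. Let $(\bar x,\bar\lambda)$ be the one with the least objective value.

Now take $\lambda=\bar\lambda$, which satisfies (13). Then $\Lambda(\bar x,\bar\lambda,r)=\bar\lambda$ and $L(\bar x)=J_N(\bar x)$. Since $L(x_j)\le J_N(\bar x)+o(1)$ as $j\to\infty$, inequality (17) and Proposition 2(c) show that the attached pair is eventually $(\bar x,\bar\lambda)$. With $\theta_j=\Lambda(x_j,\bar\lambda,r)$, inequality (16) gives
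$$N\|x_j-\bar x\|+\tfrac56\|\theta_j-\bar\lambda\|_\infty\le C_2N\|\nabla L(x_j)\|\to0.$$
Thus $\bar x$ minimizes $L$, and $\kappa N$ is exact.

Conversely, let $r$ be exact with pair $(\bar x,\bar\lambda)$. Then $\bar\lambda\in\partial\Phi_N(G(\bar x))$. For every $r'$, we therefore have $\Lambda(\bar x,\bar\lambda,r')=\bar\lambda$ and $L(\bar x,\bar\lambda,r')=J_N(\bar x)$. Since $L$ is nondecreasing in its last argument, the same pair works for $r'=\max\{r,1\}$. Since $L\le J_N$, the point $\bar x$ minimizes $J_N$, so it lies in $B(x^\star,\delta_2)$ w.h.p. Its multiplier update is zero, and Theorem 2 forces $r'>c_\eta N$. □

## 6 Applications.

### 6.1 Risk Measures and the Assumptions.

Let $F$ be a random cost and $f_0$ a deterministic cost. The objective
$$f_0+(1-c)\mathbb E[F]+c\,\mathrm{AVaR}_{1-\gamma}(F),\qquad c\in(0,1],$$
has the form (P) with $T=\mathbb R$, $g=f_0+(1-c)F$ and $G=cF/\gamma$. The mean-plus-semideviation from a target $b$ corresponds to $T=\{0\}$, $g=f_0+F$ and $G=c(F-b)$.

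Assumption 2 holds if $|\nabla_\xi G|$ is bounded away from zero wherever $G(x,\xi)$ is close to $t(x)$, uniformly in $x$.

For Assumption 3, suppose that $f_0$ is a positive multiple of $\|x\|^2$ and that $\nabla_xF$ takes values in a compact subset of $\mathcal X$. This is typical when the gradient is the adjoint state of an elliptic PDE. Then every sequence in $\mathcal S$ with $\nabla J\to0$ has a subsequence that converges to a stationary point. Nondegenerate stationary points are isolated by Remark 1. Given the level-set condition, the rest of Assumption 3 thus reduces to nondegeneracy.

### 6.2 Negative Curvature of the Lagrangian.

Negative curvature of $H$ is compatible with a strongly convex objective. Take $\mathcal U=(-\frac12,\frac12)$, $T=\{0\}$, $\xi$ uniform on $[-1,1]$, and
$$G=x-\xi,\qquad g=-x/2-x^2/8.$$
Then $J(x)=\frac14+\frac18x^2$, $M=\frac14$ and $H=-\frac14$. All assumptions hold, so $r_N^\star$ has order $N$.

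For the buffered probability of exceedance, negative curvature is built into the formulation. Here $x=(y,s)$, $T=\{0\}$, $g=f_0(y)$ and $G=s(F(y)-b)+1$. At a stationary point with $s^\star>0$,
$$H_{ss}=0,\qquad H_{ys}=\mathbb E[\lambda^\star\nabla F(y^\star)]=-\nabla f_0(y^\star)/s^\star.$$
Thus $H$ is indefinite whenever $\nabla f_0(y^\star)\ne0$, even if $F$ and $f_0$ are convex. Under Assumptions 1 and 2, Theorem 2 applies at every such point that is nondegenerate.

## 7 Conclusions and Outlook.

Under Assumptions 1–3, the primal-dual algorithm finds a KKT point of a large sampled problem with logarithmically many evaluations, without convexity and without tuning. The proofs also explain the role of the sample size. Near a KKT point, only boundedly many samples lie at the kink, and each adds curvature of order $r/N$. A penalty of order $N$ is therefore large enough to contract the multipliers and small enough to keep the subproblems well conditioned. When the Lagrangian has negative curvature at the unique minimizer, no smaller order is exact.

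Several questions remain open. The constants come from a compactness argument and are not explicit in $\eta$. We have not treated constraints on the decision, semideviation from the mean, or spectral risk measures with a continuous spectrum. In the last case, kinks occur at every quantile, and the single layer used in Proposition 1 no longer suffices.

## References

1. H. Antil, D. P. Kouri, D. Ridzal, and T. M. Surowiec, *RALES: A risk-averse augmented Lagrangian equality-constrained SQP method*, arXiv:2611.13201, 2026.
2. D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.
3. X. Chen, O. Fu, J. Tu, and Y. Zhang, *Subgradient methods for nonsmooth sample average approximation*, arXiv:2611.02534, 2026.
4. V. Chernozhukov, *Extremal quantile regression*, Ann. Statist., 33 (2005), pp. 806–839.
5. A. R. Conn, N. I. M. Gould, and P. L. Toint, *LANCELOT: A Fortran Package for Large-Scale Nonlinear Optimization*, Springer, Berlin, 1992.
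6. D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, arXiv:1810.07590, 2018.
7. D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.
8. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.
9. Y. Ge and R. Jiang, *SOREL: A stochastic algorithm for spectral risks minimization*, arXiv:2407.14618, 2024.
10. N. T. V. Hang and M. E. Sarabi, *Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems*, SIAM J. Optim., 31 (2021), pp. 2665–2694.
11. K. Knight, *Limiting distributions of linear programming estimators*, Extremes, 4 (2001), pp. 87–103.
12. D. P. Kouri and T. M. Surowiec, *A primal-dual algorithm for risk minimization*, Math. Program., 193 (2022), pp. 337–363.
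13. G. Lan and Z. Zhang, *Optimal methods for convex risk averse distributed optimization*, arXiv:2203.05117, 2022.
14. Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: A general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.
15. S. Mei, Y. Bai, and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Ann. Statist., 46 (2018), pp. 2747–2774.
16. S. Portnoy and R. Koenker, *The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators*, Statist. Sci., 12 (1997), pp. 279–300.
17. S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.
18. R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.
19. R. T. Rockafellar, *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Math. Program., 199 (2023), pp. 375–420.
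20. J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.
21. P. Wang, M. Díaz, and L. Jiang, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384, 2026.
22. R. Xiao, R. Jiang, X. Li, and D. Sun, *A semismooth Newton augmented Lagrangian method for sparse spectral risk optimization*, arXiv:2607.05991, 2026.
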